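# Matrix Completion with Hypergraphs and Many Clusters: A Sharp Threshold with a Third Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact completion of a clustered binary rating matrix from noisy sampled entries, a social graph and social hypergraphs. Ma, Zhang and Wang found the sharp threshold on the sample probability for a constant number $K$ of equal-sized user clusters. We find it for every $K=o(n)$, where $n$ is the number of users, and for dense as well as sparse hypergraphs. The threshold has a new third term, which involves Shannon capacity and Kullback–Leibler divergence. This term never dominates for graphs. With hyperedges of size up to $W$, it can raise the threshold by a power of $n$ once $K$ is polynomially larger than $n^{2/W}$. The proof rests on an inequality showing that random rating vectors are the hardest ones with a given minimum distance. Maximum likelihood attains the threshold in general, and a polynomial-time algorithm attains it when $K^W=o(\log n)$.

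## 1 Introduction

Recommender systems often use social networks to make up for scarce ratings. Ahn et al. [2] measured the value of this information by computing how many ratings a social graph saves. Ma, Zhang and Wang [1] did the same for hypergraphs, which record group interactions. Their threshold is the larger of two terms, one for placing each user in a cluster and one for learning each rating of a cluster.

The analysis in [1] keeps the number of clusters fixed, so each cluster holds a constant fraction of all users. Large populations usually consist of many small communities. This leads to our question:

> *How many ratings do social hypergraphs save when the number of clusters grows with the population?*

**Main Contributions.** We make three contributions, all in the symmetric model of [1].

First, we show that maximum likelihood completes the matrix above an explicit threshold for every $K=o(n)$ (Theorem 1). Neither logarithmic degrees nor an upper bound on the number of items is required.

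Second, we show that below this threshold the worst-case error probability of every estimator tends to one (Theorem 2). The threshold contains a term absent from [1], which comes from rearranging many clusters at once.

Third, we attain the threshold in polynomial time when $K^W=o(\log n)$, even if the hypergraphs carry no information. For larger $K$ we make no claim of computational efficiency.

**Related Works.** The closest result is [1]. Sharp thresholds are also known for several preference levels and unequal clusters [3], for item graphs [4], and for hierarchical graphs [5]. All of these have a bounded number of clusters. Growing numbers of clusters have been studied, up to constant or logarithmic factors, for rating matrices alone [6] and graphs alone [7]. Information-theoretic bounds for small planted structures in hypergraphs appear in [8, 9]. A threshold mixing a capacity term with a Hellinger term was conjectured in [10] for parity measurements of growing size.

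Our proofs borrow several ideas. Lemma 1 bounds Gallager's function [11] by combining Plotkin's double counting with the Margulis–Russo formula, which was applied to codes of large distance in [12]. We count cycles as in the planted matching problem [13]. Two parts of the lower bound adapt the flipping and swapping arguments of [1, 2, 14], and the third is the classical strong converse argument. The efficient algorithm combines the three stages of [1, 2] with the leave-one-out method of [15].

**Notations.** We write $[a]=\{1,\dots,a\}$ and $\|v-v'\|_0$ for Hamming distance. Logarithms are natural, and limits are taken as $n\to\infty$. "With high probability" means with probability $1-o(1)$, uniformly over the true matrix.

## 2 Problem Statement

**Model.** There are $n$ users and $m$ items. The users form $K\ge2$ unknown clusters $\mathcal C_1,\dots,\mathcal C_K$ of size $s=n/K$, and $\sigma(i)$ is the cluster of user $i$. Cluster $k$ has an unknown rating vector $v_k\in\{\pm1\}^m$. Row $i$ of the rating matrix $R$ is $v_{\sigma(i)}$.

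A family of vectors is *separated* if its pairwise distances are at least $\gamma m$. Let $\mathcal R^{(\gamma)}$ be the set of rating matrices whose $K$ vectors are separated.

**Observations.** All observations are independent given $R$.

1. The entry $U_{ij}$ equals $R_{ij}$, $-R_{ij}$ or $*$ with probabilities $p(1-\theta)$, $p\theta$ and $1-p$. We write $U_i$ for row $i$, and $P_v$ for the law of a row whose rating vector is $v$.
2. For $2\le d\le W$, each $d$-set $e$ of users is a hyperedge with probability $\alpha_d$ if it lies inside a cluster, and with probability $\beta_d$ otherwise. We put $\lambda_e=\log\frac{\alpha_d}{\beta_d}$ if $e$ is present and $\lambda_e=\log\frac{1-\alpha_d}{1-\beta_d}$ if it is absent.

The parameters $W\ge2$, $\gamma>0$ and $\theta\in[0,1/2)$ are fixed. The others may vary with $n$, subject to
$$K=o(n),\qquad m=\omega(\log n),\qquad 0<\beta_d\le\alpha_d\le\tfrac12,\qquad \alpha_d=O(\beta_d).$$
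If $\theta=0$, we also keep $p$ bounded away from $1$. The parameters are known to the learner.

**Objectives.** We seek an estimator $\psi$ with vanishing worst-case error probability
$$P^{(\gamma)}_{\rm err}(\psi)=\max_{R\in\mathcal R^{(\gamma)}}\mathbb P_R(\psi\ne R).$$

**Remark 1.** In [1] the minimum distance is exactly $\lceil\gamma m\rceil$. Both of our theorems also hold for that smaller class, because our lower bound uses only its members.

The threshold depends on the following measures of quality. For the ratings, let
$$I_\theta=(\sqrt{1-\theta}-\sqrt\theta)^2,\qquad C_\theta=\log2+\theta\log\theta+(1-\theta)\log(1-\theta).$$
For the hypergraphs, let $N_d=\binom{s-1}{d-1}$ and
$$I_d=-2\log\Big(\sqrt{\alpha_d\beta_d}+\sqrt{(1-\alpha_d)(1-\beta_d)}\Big),\qquad D_d=\alpha_d\log\frac{\alpha_d}{\beta_d}+(1-\alpha_d)\log\frac{1-\alpha_d}{1-\beta_d},$$
$$I_h=\sum_{d=2}^WN_dI_d,\qquad J_h=\sum_{d=2}^W\frac{N_dD_d}{d}.$$

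## 3 Two Matrix Completion Algorithms

The estimator $\psi_{\rm ML}$ maximizes the likelihood over $\mathcal R^{(\gamma)}$. The estimator $\psi_{\rm eff}$ is described below. When $\theta=0$, both first flip each observed rating with a sufficiently small constant probability, and then use that probability as $\theta$.

**Algorithm Description.** For each user $i$, set aside $i$, the row $U_i$ and all hyperedges containing $i$. Then run three stages.

*Stage 1 (Rough clusters).* Form a matrix $M$ and a scale $\nu$ from the remaining data.

- If $mp\ge I_h$, let $M$ be the remaining rows of $U$, with $*$ read as $0$. Put $\nu=p(1-2\theta)\sqrt{\gamma m}$.
- Otherwise choose $d$ maximizing $N_dI_d$. For $j\ne j'$, let $M_{jj'}$ be the number of $d$-hyperedges containing $j$ and $j'$, minus $\beta_d\binom{n-3}{d-2}$. Put $M_{jj}=0$ and $\nu=(\alpha_d-\beta_d)\binom{s-2}{d-2}\sqrt s$.

Compute a best rank-$K$ approximation $\widetilde M$ of $M$. Pick a row of $\widetilde M$ that has more than $s/2$ rows within distance $\nu/5$. Remove all rows within $2\nu/5$ of it and declare them a cluster. Repeat on the remaining rows to obtain $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_K$.

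*Stage 2 (Rough rating vectors).* Let $\hat v_k$ be the itemwise majority vote of $\hat{\mathcal C}_k$.

*Stage 3 (Placing user $i$).* Let $\Gamma_i$ be the set $\hat{\mathcal C}_k$ with the largest score
$$S_k=\log P_{\hat v_k}(U_i)+\sum_{T\subseteq\hat{\mathcal C}_k,\ 1\le|T|<W}\lambda_{T\cup\{i\}}.$$

Finally, group users $i$ and $j$ together when $|\Gamma_i\cap\Gamma_j|>s/2$, and fill in the matrix by majority vote within each group. If any step is undefined, the output is arbitrary.

**Computational Complexity.** Since $W$ is fixed, $\psi_{\rm eff}$ runs in time polynomial in $n$ and $m$.

## 4 Theoretical Guarantees

For real $\epsilon$, define
$$p_\epsilon=\max\left\{\frac{(1+\epsilon)\log n-I_h}{\gamma mI_\theta},\ \ \frac{1-(mK)^{-(1+\epsilon)K/n}}{I_\theta},\ \ \frac{(1+\epsilon)\log K-J_h}{2\gamma mC_\theta}\right\}.$$

**Theorem 1.** *Fix $\epsilon>0$ and suppose $p\ge p_\epsilon$. Then $P^{(\gamma)}_{\rm err}(\psi_{\rm ML})\to0$. If moreover $K^W=o(\log n)$, then $P^{(\gamma)}_{\rm err}(\psi_{\rm eff})\to0$.*

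*Proof:* See Appendix C. □

## 5 A Matching Lower Bound and the Sharp Threshold

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $\gamma<1/2$. If $p\le p_{-\epsilon}$, then $\inf_\psi P^{(\gamma)}_{\rm err}(\psi)\to1$.*

*Proof:* See Appendix D. □

The optimal sample probability, in the sense of [1], is therefore
$$\boxed{\,p^*=\max\left\{\frac{\log n-I_h}{\gamma mI_\theta},\ \ \frac{1-(mK)^{-K/n}}{I_\theta},\ \ \frac{\log K-J_h}{2\gamma mC_\theta}\right\}.}$$

- For constant $K$, logarithmic degrees and $\log m=o(n)$, this reduces to the threshold of [1].
- The second term is asymptotic to $K\log(mK)/(nI_\theta)$ when $\log(mK)=o(s)$. For $K=2$ and $m=\lfloor e^{cn}\rfloor$ with small $c>0$, it is smaller than that by a constant factor. So the hypothesis $m=o(e^n)$ in the lower bound of [1] should read $\log m=o(n)$.
- The third term says that the information per user must cover the $\log K$ nats needed to name a cluster. A $d$-set is shared by $d$ users, which explains the factor $1/d$ in $J_h$. The hardest rating vectors are random on about $2\gamma m$ items and identical on the rest.
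- The restriction on $\gamma$ in Theorem 2 is mild. By Plotkin's bound, $\gamma>1/2$ forces $K$ to be bounded.

**When the third term matters.** The two kinds of quality compare as follows (see Appendix E):
$$D_d\ge2I_d,\qquad 2C_\theta\ge I_\theta.\tag{1}$$
Hence $J_h+2\gamma mpC_\theta\ge\frac2W(I_h+\gamma mpI_\theta)$, and the third term is redundant for $K\le n^{2/W}$. In particular, it is always redundant for graphs.

The exponent $2/W$ is exact. Let $K=n^{\kappa+o(1)}$ with $2/W<\kappa<1$. Let only the $W$-uniform hypergraph be informative, with $\beta_W=1/4$ and $I_h=a\log n$ for some $1<a<\kappa W/2$. Then $D_W\sim2I_W$ and the first term is negative. For $m=o(s)$ we get
$$p^*\sim\frac{(\kappa-2a/W)\log n}{2\gamma mC_\theta}.$$
This exceeds the other two terms by a factor of order $s/m$, which can be a power of $n$.

# Appendix

**Outline.** Appendix A collects basic facts, and Appendix B states four lemmas. Appendices C and D prove Theorems 1 and 2. Appendix E proves the lemmas and (1).

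## A Preliminaries

**Notations and Abbreviations.** Put
$$\mu=mp,\qquad L=\mu+I_h,\qquad H=s+m+\log n,\qquad P_k=P_{v_k}.$$
We write $\mathbb E_k$ for expectation under $P_k$, and $\langle P,P'\rangle=\sum_u\sqrt{P(u)P'(u)}$. A direct computation gives
$$\langle P_v,P_{v'}\rangle=(1-pI_\theta)^{\|v-v'\|_0}\le e^{-pI_\theta\|v-v'\|_0}.\tag{2}$$

Our assumptions give $|\lambda_e|=O(1)$. They also imply that $I_d$, $D_d$, $|\mathbb E\lambda_e|$ and $\operatorname{Var}\lambda_e$ all have order $(\alpha_d-\beta_d)^2/\alpha_d$, under either law of the $d$-set $e$. Thus $J_h=\Theta(I_h)$, and for some constant $A$ and all real $y$,
$$\log\mathbb Ee^{y(\lambda_e-\mathbb E\lambda_e)}\le Ay^2e^{A|y|}I_d.\tag{3}$$

**The hypothesis of Theorem 1.** The condition $p\ge p_\epsilon$ is equivalent to the three inequalities
$$I_h+\gamma\mu I_\theta\ge(1+\epsilon)\log n,\tag{4a}$$
$$-s\log(1-pI_\theta)\ge(1+\epsilon)\log(mK),\tag{4b}$$
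$$J_h+2\gamma\mu C_\theta\ge(1+\epsilon)\log K.\tag{4c}$$
When $\theta=0$, sufficiently small added noise preserves them with $\epsilon/2$ in place of $\epsilon$. We therefore assume $\theta>0$ in the proof of Theorem 1, including Lemmas 2 and 3.

By (4b), $sp\to\infty$, so $m=o(s\mu)$. Together with (4a), this gives a constant $\delta>0$ such that
$$L\ge\log n,\qquad H=o(sL),\qquad I_h+\gamma\mu I_\theta\ge\log n+3\delta L.\tag{5}$$

## B Likelihood Inequalities and Large Deviations Bounds

The first lemma supplies the constant $2\gamma C_\theta$. It is non-asymptotic and holds for every code.

**Lemma 1.** *Let $0<\rho\le1$, $t=1/(1+\rho)$ and $G_\rho=1-2^{-\rho}(\theta^t+(1-\theta)^t)^{1+\rho}$. If $v_1,\dots,v_r\in\{\pm1\}^m$ have pairwise distances at least $d_0$, then for every $q\in[0,p]$,*
$$Z:=\sum_u\Big(\sum_{k=1}^rP_{v_k}(u)^t\Big)^{1+\rho}\le r+r^{1+\rho}e^{-(2d_0-mq)qG_\rho}.$$
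*Moreover, $G_\rho/\rho\to C_\theta$ as $\rho\to0$.*

Given $\mathcal B\subseteq[K]$ of size $r\ge1$ and a separated family $(\hat v_l)_{l\in\mathcal B}$, put $\hat P_l=P_{\hat v_l}$ and
$$Q=\frac1r\sum_{k\in\mathcal B}P_k,\qquad\hat Q=\frac1r\sum_{l\in\mathcal B}\hat P_l,\qquad F_k=\sum_{l\in\mathcal B:\ \|v_k-\hat v_l\|_0\ge\gamma m/2}\hat P_l.$$

**Lemma 2.** *Under (4a)–(4c), there are constants $c>0$ and $t\in(0,1)$ such that, for large $n$ and all such $\mathcal B$ and $(\hat v_l)$,*
$$\frac1r\sum_{k\in\mathcal B}\mathbb E_k\Big(\frac{rQ}{P_k}\Big)^{1-t}\le2e^{(1-t)J_h},\qquad\frac1r\sum_{k\in\mathcal B}\mathbb E_k\Big(\frac{F_k}{P_k}\Big)^{1-t}\le2e^{(1-t)(J_h-cL)}.$$

From now on, a ratio of row laws attached to user $i$ is evaluated at $U_i$.

**Lemma 3.** *Under (4a)–(4c), the following hold with high probability, with uniform error terms.*

*(i) For every $k$ and every partition of $\mathcal C_k$ into blocks, if $f_is$ is the size of the block containing $i$, then*
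$$\sum_{e\subseteq\mathcal C_k\text{ not inside a block}}\lambda_e\ge J_h\sum_{i\in\mathcal C_k}(1-f_i)-o(sL).$$

*(ii) For every $k$, every $S\subseteq\mathcal C_k$ and every $v\in\{\pm1\}^m$,*
$$\sum_{i\in S}\log\frac{P_v}{P_k}\le-2pI_\theta|S|\,\|v-v_k\|_0+o(sL).$$

*(iii) For every $\mathcal B$ and $(\hat v_l)$ as above, $\sum_{i:\sigma(i)\in\mathcal B}\chi_i=o(rsL)$, where*
$$\chi_i=\max\Big\{0,\ \log\frac{rQ}{P_{\sigma(i)}}-J_h,\ \log\frac{F_{\sigma(i)}}{P_{\sigma(i)}}-J_h+cL\Big\}.$$

The last lemma is a form of [1, Lemma 3].

**Lemma 4.** *Let $P=\bigotimes_jP^{(j)}$ and $P'=\bigotimes_jP'^{(j)}$ be laws on a finite product space. Suppose each pair $P^{(j)},P'^{(j)}$ is exchanged by an involution of its sample space, and $\langle P^{(j)},P'^{(j)}\rangle\ge b_0>0$. If $\langle P,P'\rangle=e^{-E}$, then*
$$P\{P'\ge P\}\ge\tfrac14\exp\big(-E-2\sqrt{E/b_0}\big).$$

## C Proof of Theorem 1

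We split the log-likelihood ratio of a competitor into three parts. The first concerns clusters that it nearly recovers, the second concerns the other clusters that it creates, and the third concerns the clusters that it destroys.

Choose a constant $\eta\in(0,1/4)$ so small that
$$(W+1)\eta\le\delta,\qquad\eta J_h\le\min\{\delta,c/2\}L,\qquad(1-\eta)(1+\epsilon)>1.$$

### C.1 Decomposing the Likelihood Ratio

Consider a competitor in $\mathcal R^{(\gamma)}$ with clusters $\hat{\mathcal C}_l$, labels $\hat\sigma$ and vectors $\hat v_l$. Put $\hat P_l=P_{\hat v_l}$. Say that $k$ and $l$ are *matched* if
$$|\mathcal C_k\cap\hat{\mathcal C}_l|\ge(1-\eta)s\quad\text{and}\quad p\|v_k-\hat v_l\|_0\le\eta L.$$
This defines a partial matching. Label the competitor so that matched clusters have equal indices. Let $\mathcal G$ be the set of matched indices, $\mathcal B$ its complement, and $r=|\mathcal B|$.

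For a user $i$ with $\sigma(i)=k$ and $\hat\sigma(i)=l$, call $\mathcal C_k\cap\hat{\mathcal C}_l$ its *block*. Let $f_is$ be the size of this block, and put $d_i=\|v_k-\hat v_l\|_0$. Each user has one of six types.

| Type | Condition |
|---|---|
| core | $k=l\in\mathcal G$ |
| GG | $k,l\in\mathcal G$ and $k\ne l$ |
| BG | $k\in\mathcal B$ and $l\in\mathcal G$ |
| GB | $k\in\mathcal G$ and $l\in\mathcal B$ |
| anchored | $k,l\in\mathcal B$, and either $f_i>\eta$ or $d_i<\gamma m/2$ |
| loose | $k,l\in\mathcal B$, and not anchored |

There are equally many BG and GB users. Every BG or loose user has $f_i\le\eta$. By separation, at most one $\hat v_l$ is at distance less than $\gamma m/2$ from a given $v_k$. Hence each true cluster has at most $1+1/\eta$ anchored blocks.

For $k\in\mathcal G$, let $x_k=|\mathcal C_k\setminus\hat{\mathcal C}_k|$. Put $x=\sum_{k\in\mathcal G}x_k=|{\rm GG}|+|{\rm BG}|$.

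A set $e$ with $2\le|e|\le W$ is *changed* if it lies inside a cluster of exactly one of the two partitions. Its likelihood ratio $\Lambda_e$ is $e^{-\lambda_e}$ if that partition is the true one, and $e^{\lambda_e}$ otherwise. In both cases,
$$\mathbb E\Lambda_e=1,\qquad\mathbb E\sqrt{\Lambda_e}=e^{-I_{|e|}/2}.$$
Split the changed sets into three disjoint families:

- $\mathcal E_1$ consists of the sets $T\cup\{i\}$ with $T\subseteq\mathcal C_k\cap\hat{\mathcal C}_k$ and $i\in\mathcal C_k\triangle\hat{\mathcal C}_k$, for some $k\in\mathcal G$.
- $\mathcal E_3$ consists of the changed sets inside some $\mathcal C_k$ with $k\in\mathcal B$.
- $\mathcal E_2$ consists of the rest.

The log-likelihood ratio of the competitor to $R$ is $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
$$\begin{aligned}
\Delta_1&=\sum_{\mathcal E_1}\log\Lambda_e+\sum_{\rm core,\,GG}\log\frac{\hat P_{\hat\sigma(i)}}{P_{\sigma(i)}}+\sum_{\rm BG}\log\frac{\hat P_{\hat\sigma(i)}}{Q}+\sum_{\rm GB}\log\frac{\hat Q}{P_{\sigma(i)}},\\
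\Delta_2&=\sum_{\mathcal E_2}\log\Lambda_e+\sum_{\rm GB}\log\frac{\hat P_{\hat\sigma(i)}}{r\hat Q}+\sum_{\rm loose}\log\frac{\hat P_{\hat\sigma(i)}}{F_{\sigma(i)}},\\
\Delta_3&=\sum_{\mathcal E_3}\log\Lambda_e+\sum_{\rm BG}\log\frac{rQ}{P_{\sigma(i)}}+\sum_{\rm loose}\log\frac{F_{\sigma(i)}}{P_{\sigma(i)}}+\sum_{\rm anchored}\log\frac{\hat P_{\hat\sigma(i)}}{P_{\sigma(i)}}.
\end{aligned}$$
The factors $r$ cancel because $|{\rm BG}|=|{\rm GB}|$.

The *skeleton* of the competitor records $\mathcal B$, all vectors $\hat v_l$, all types, and $\hat\sigma(i)$ for every user that is neither GB nor loose. It determines $x$ and the random variable $\Delta_1$.

### C.2 Summing over Skeletons

Put
$$w=e^{-\gamma\mu I_\theta+\eta L},\qquad g=e^{-(1-W\eta)I_h+\delta L}.$$
By (5) and the choice of $\eta$, we have $ngw\le n^{-\delta}$.

If $k\ne l$ and at least one of them lies in $\mathcal G$, the triangle inequality gives $p\|v_k-\hat v_l\|_0\ge\gamma\mu-\eta L$. By (2), $\langle P_k,\hat P_l\rangle\le w$. Likewise, $\langle P_k,P_l\rangle\le w$ and $\langle\hat P_k,\hat P_l\rangle\le w$ for all $k\ne l$.

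When $r\ge1$, define vectors indexed by $\mathcal G$ through $a_l=\langle Q,\hat P_l\rangle$ and $b_k=\langle P_k,\hat Q\rangle$. We claim that
$$\|a\|_2^2\le2Kw,\qquad\|b\|_2^2\le2Kw.\tag{6}$$
The Gram matrix of the unit vectors $\sqrt{\hat P_l}$ has norm at most $1+Kw$, and $\sqrt Q$ is a unit vector. Thus $\|a\|_2^2\le1+Kw$. Also $\sqrt Q\le r^{-1/2}\sum_{k\in\mathcal B}\sqrt{P_k}$, so $a_l\le\sqrt r\,w$ and $\|a\|_2^2\le(Kw)^2$. The claim for $a$ follows from $\min\{1+y,y^2\}\le2y$ for $y\ge0$. The proof for $b$ is symmetric.

For large $s$, the number of $d$-sets in $\mathcal E_1$ is
$$\sum_{k\in\mathcal G}2x_k\binom{s-x_k}{d-1}\ge2x(1-W\eta)N_d.$$
Put $a_{kl}=\mathbb E_k\sqrt{\hat P_l/Q}$, so that $\sum_{k\in\mathcal B}a_{kl}=ra_l$. Independence gives
$$\mathbb Ee^{\Delta_1/2+\delta Lx}\le\prod_{k\in\mathcal G}(1-pI_\theta)^{(1-\eta)s\|v_k-\hat v_k\|_0}\cdot\Big[g^xw^{|{\rm GG}|}\prod_{\rm BG}a_{\sigma(i)\hat\sigma(i)}\prod_{\rm GB}b_{\sigma(i)}\Big].\tag{7}$$

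Fix $\mathcal B$ and all the vectors. We first sum the bracket over the choices of GG, BG and GB users and over the destinations of the GG and BG users.

In each cluster $k\in\mathcal G$, pair the $x_k$ entering users with the $x_k$ leaving users. Draw an arc from each entering user to its partner. The $x$ arcs form disjoint cycles of GG users, together with paths $i_0,\dots,i_j$ that run from a BG user through GG users to a GB user. These components determine the choices being summed over.

The bracket is a product of weights over the components. A cycle with $j$ arcs has weight $(gw)^j$, and a path with $j$ arcs has weight
$$a_{\sigma(i_0)\sigma(i_1)}\,g^jw^{j-1}\,b_{\sigma(i_j)}.$$
All possible cycles with $j$ arcs have total weight at most $(ngw)^j$. All possible paths with one arc have total weight $rs\cdot sg\sum_la_lb_l$. For $j\ge2$, the paths have total weight at most
$$rs\cdot g^jw^{j-1}n^{j-2}s^2\|a\|_1\|b\|_1.$$
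By (6) and Cauchy–Schwarz, the total for paths is at most $2rs(ngw)^j$ for every $j\ge1$.

A sum of products over sets of components is at most the exponential of the total weight. Hence the bracket sums to at most $\exp(2(1+2rs)n^{-\delta})$.

Next, by (4b), the first product in (7) sums over $(\hat v_k)_{k\in\mathcal G}$ to at most
$$\big(1+(mK)^{-(1-\eta)(1+\epsilon)}\big)^{mK}=1+o(1).$$
There are at most $(K2^m)^r$ choices of $\mathcal B$ and $(\hat v_l)_{l\in\mathcal B}$. There are at most $((K+1)2^s)^{(1+1/\eta)r}$ choices of anchored blocks and their destinations. Consequently,
$$\sum_{\text{skeletons with }|\mathcal B|=r}\mathbb Ee^{\Delta_1/2+\delta Lx}\le\begin{cases}1+o(1),&r=0,\\ e^{O(rH)},&r\ge1.\end{cases}\tag{8}$$

### C.3 Eliminating All Competitors

**The case $r=0$.** Here the skeleton determines the competitor and $\Delta_3=0$. Also $\Delta_2$ is independent of $\Delta_1$, with $\mathbb Ee^{\Delta_2/2}\le1$. Thus $\mathbb P(\Delta\ge0)\le\mathbb Ee^{\Delta_1/2}$. The true matrix contributes $1$ to (8), so these probabilities sum to $o(1)$ over all other competitors.

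**The case $r\ge1$.** For a fixed competitor, $\prod_{\mathcal E_2}\Lambda_e$ has mean one and is independent of $(U,\Delta_1)$. For a fixed skeleton and fixed $U$, the rating factors of $e^{\Delta_2}$ sum to at most one over the destinations of the GB and loose users, by the definitions of $\hat Q$ and $F_k$. Therefore (8) also gives
$$\sum_{\text{competitors with }|\mathcal B|=r}\mathbb Ee^{\Delta_1/2+\delta Lx+\Delta_2}\le e^{O(rH)}.$$

Apply Markov's inequality to this bound and to (8), allowing failure probability $e^{-rH}$ for each. With high probability, all competitors with $r\ge1$ satisfy
$$\tfrac12\Delta_1+\delta Lx\le O(rH),\qquad\tfrac12\Delta_1+\delta Lx+\Delta_2\le O(rH).$$
Adding these inequalities yields
$$\Delta_1+\Delta_2\le-2\delta L|{\rm BG}|+o(rsL).$$

We bound $\Delta_3$ with Lemma 3. Use (i) for $\mathcal E_3$, (ii) for each anchored block, and (iii) for the BG and loose users. This gives
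$$\Delta_3\le-J_h\sum_{i:\sigma(i)\in\mathcal B}(1-f_i)+J_h|{\rm BG}|+(J_h-cL)|{\rm loose}|-2pI_\theta\sum_{\rm anchored}d_i+o(rsL).$$
Since $f_i\le\eta$ for BG and loose users, we obtain
$$\Delta\le-\delta L|{\rm BG}|-\frac c2L|{\rm loose}|-\sum_{\rm anchored}\big[(1-f_i)J_h+2pI_\theta d_i\big]+o(rsL).\tag{9}$$

Every cluster $\mathcal C_k$ with $k\in\mathcal B$ contributes $-\Omega(sL)$ to (9). There are three cases.

1. At least $\eta s/2$ of its users are BG or loose. Then the claim is immediate.
2. It has an anchored block of size at least $(1-\eta)s$. Since $k$ is unmatched, $pd_i>\eta L$ on that block.
3. Neither of these holds. Then more than $(1-\eta/2)s$ of its users are anchored. Those with $d_i<\gamma m/2$ lie in a single block, of size less than $(1-\eta)s$. So at least $\eta s/2$ anchored users have $d_i\ge\gamma m/2$ and $1-f_i\ge\eta$. For each of them, the bracket in (9) is at least $\eta J_h+\gamma\mu I_\theta=\Omega(L)$.

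Hence $\Delta\le-\Omega(rsL)<0$ for all competitors with $r\ge1$. This proves the assertion about $\psi_{\rm ML}$.

### C.4 Analysis of the Efficient Algorithm

We use the spectral bound of Lee, Kim and Chung [16]. Fix $d\ge2$. Let a $d$-uniform hypergraph on $N$ vertices have independent edges, each of probability at most $q$, where $N^{d-1}q=\Omega(\log N)$. Let $X_{jj'}$ count the edges containing both $j$ and $j'$, with $X_{jj}=0$. Then $\|X-\mathbb EX\|^2=O(N^{d-1}q)$ with probability $1-O(N^{-2})$.

**Stage 1.** We exhibit a matrix $M^*$ whose rows are constant on clusters and at distance at least $\nu$ across clusters, such that with probability $1-O(n^{-2})$,
$$K\|M-M^*\|^2=o(s\nu^2).\tag{10}$$

If $\mu\ge I_h$, take $M^*=\mathbb EM$. Here $\mu\ge\frac12\log n$, and $np=\Omega(\log m)$ by (4b). Considering $m\le n$ and $m>n$ separately gives $np=\Omega(\log n)$. Apply the spectral bound to the two bipartite graphs of positive and negative entries. It gives $\|M-M^*\|^2=O((n+m)p)$. Then (10) follows from $K^2(1/\mu+1/(np))\to0$.

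If $\mu<I_h$, obtain $M^*$ from $\mathbb EM$ by filling in the diagonal so that each diagonal block is constant. Here $N_dI_d=\Omega(\log n)$, so the spectral bound applies and gives $\|M-M^*\|^2=O(n^{d-1}\alpha_d+\nu^2/s)$. Since $s\nu^2=\Theta(N_d^2\alpha_dI_d)$, (10) follows from $K^d/(N_dI_d)+K/s^2\to0$.

As $M^*$ has rank at most $K$, we have $\|\widetilde M-M^*\|_F^2\le8K\|M-M^*\|^2$. So all but $o(s)$ rows of $\widetilde M$ are *accurate*, meaning within $\nu/10$ of the corresponding row of $M^*$.

Any accurate row of a cluster not yet removed may be picked. Any picked row is within $3\nu/10$ of the row of $M^*$ for such a cluster. The step therefore removes all accurate rows of that cluster and no other accurate rows. After relabeling, $|\hat{\mathcal C}_k\triangle\mathcal C_k|=o(s)$ for all $k$.

**Stage 2.** By Chernoff's bound, with high probability every user has at most $5L$ observed ratings. Majority vote maximizes the likelihood, so Lemma 3(ii) gives
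$$0\le\sum_{j\in\hat{\mathcal C}_k}\log\frac{P_{\hat v_k}}{P_k}\le-(2-o(1))pI_\theta s\|\hat v_k-v_k\|_0+o(sL).$$
Thus $p\|\hat v_k-v_k\|_0=o(L)$. With high probability, the conclusions of Stages 1 and 2 hold in all $n$ runs.

**Stage 3.** Condition on the data not involving $i$, and suppose these conclusions hold in run $i$. Let $k=\sigma(i)$ and $l\ne k$. Then $\mathbb Ee^{(S_l-S_k)/2}$ factorizes over sets and items.

For each $d$, there are $(2-o(1))N_d$ sets contributing $e^{-I_d/2}$ each. The other $o(N_d)$ sets contribute $e^{O(I_d)}$ each, by (3). At least $\gamma m-o(L/p)$ items contribute $1-pI_\theta$ each, at most $o(L/p)$ items contribute $1+O(p)$ each, and the rest contribute $1$. By (5),
$$\mathbb P(S_l\ge S_k)\le e^{-I_h-\gamma\mu I_\theta+o(L)}\le n^{-1-2\delta}.$$
A union bound over $i$ and $l$ shows that, with high probability, $|\Gamma_i\triangle\mathcal C_{\sigma(i)}|=o(s)$ for all $i$. The final groups are then the true clusters. Majority vote on the true clusters fails with probability at most $mK(1-pI_\theta)^s$, which is $o(1)$ by (4b). □

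## D Proof of Theorem 2

By passing to subsequences, we may assume that the same term attains the maximum in $p_{-\epsilon}$ for all $n$.

In each case we draw $R$ uniformly from a family $\mathcal F$ and show that the average success probability vanishes. Call a member of $\mathcal F$ a *rival* if its likelihood is at least half that of $R$. For every estimator and every $\zeta>0$,
$$\mathbb P(\psi=R)\le\zeta+\mathbb P(\text{the posterior mass of }R\text{ exceeds }\zeta).$$
So in Parts 1 and 2 it suffices to show that the number of rivals tends to infinity in probability.

**The rating vectors.** Draw $K$ independent uniform vectors in $\{\pm1\}^m$. By Hoeffding's inequality, there is an outcome in which, for every $j\le m$, all pairwise distances on the first $j$ coordinates are within $2\sqrt{m\log(mK)}=o(m)$ of $j/2$.

Let $m'$ be the first $j$ at which the minimum of these distances equals $\lceil\gamma m\rceil$. It exists because $\gamma<1/2$. Set all later coordinates to $+1$. Then $m'=(2\gamma+o(1))m$, all distances are $(\gamma+o(1))m$, and the minimum distance is exactly $\lceil\gamma m\rceil$.

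### D.1 Part 1: Swapping Users

Suppose $I_h+\gamma\mu I_\theta\le(1-\epsilon)\log n$. Then $p\to0$. Fix the vectors above, and let $\mathcal F$ range over all assignments of $s$ users to each vector.

Given $R$, mark $\tau=\lceil s/\log^2n\rceil$ users in each cluster, and let $\mathcal C_k^\circ$ be the unmarked part. For marked $i\in\mathcal C_k$ and $l\ne k$, put
$$Y_{il}=\log\frac{P_l}{P_k}+\sum_{T\subseteq\mathcal C_l^\circ}\lambda_{T\cup\{i\}}-\sum_{T\subseteq\mathcal C_k^\circ}\lambda_{T\cup\{i\}},$$
where $1\le|T|<W$. The families $(Y_{il})_l$ are independent for different marked users $i$.

Pair each set in the first sum with a set of the same size in the second. Lemma 4 and Chernoff's bound then give, uniformly,
$$\mathbb P(Y_{il}\ge0)=qn^{o(1)},\qquad q=e^{-I_h-\gamma\mu I_\theta}\ge n^{\epsilon-1}.$$
Let $N$ count the pairs of marked users $i,j$ in different clusters with $Y_{i\sigma(j)}\ge0$ and $Y_{j\sigma(i)}\ge0$. Then $\mathbb EN=(nq)^2n^{o(1)}$. Only pairs that share a user are dependent, so $\operatorname{Var}N\le(nq)^3n^{o(1)}$. Hence $N\ge\mathbb EN/2$ with high probability.

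Swapping $i$ and $j$ has likelihood ratio $e^{Y_{i\sigma(j)}+Y_{j\sigma(i)}}\Lambda$, where $\Lambda$ comes from changed sets with at least two marked users. Thus $\Lambda$ is independent of all the $Y$'s. It involves at most $4(\tau-1)\binom{s-2}{d-2}=O(N_d/\log^2n)$ sets of size $d$. So $\mathbb E\Lambda=1$ and $\mathbb E\sqrt\Lambda=1-o(1)$, which give $\mathbb E(\sqrt\Lambda-1)^2=o(1)$.

The expected number of counted pairs with $\Lambda<1/2$ is therefore $o(\mathbb EN)$. With high probability there are at least $\mathbb EN/4\to\infty$ rivals.

### D.2 Part 2: Flipping Ratings

Suppose $-s\log(1-pI_\theta)\le(1-\epsilon)\log(mK)$, and fix the partition. Call $(k,j)$ *favorable* if flipping $v_k(j)$ does not lower the likelihood. These events are independent. By Lemma 4, each has probability at least $(mK)^{-1+\epsilon/2}$ for large $n$. So any fixed set of $\Omega(mK)$ entries contains a diverging number of favorable ones.

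If $K\ge3$, take the vectors above, with $v_1,v_2$ a closest pair. Let $\mathcal F$ range over all values of the last $m-m'$ coordinates of $v_3,\dots,v_K$. Every favorable entry among these gives a rival.

If $K=2$, fix $v_1$ and let $v_2$ range over the vectors at distance $\lceil\gamma m\rceil$ from it. Flip one favorable entry of $v_2$ where the two vectors agree and one where they differ. Each such choice gives a rival.

### D.3 Part 3: Counting Partitions

Suppose $J_h+2\gamma\mu C_\theta\le(1-\epsilon)\log K$, and take $\mathcal F$ as in Part 1. Since $s\to\infty$,
$$\log|\mathcal F|=\log\frac{n!}{(s!)^K}=n\log K-o(n).$$

Define a reference law $\mathbb Q$ with independent coordinates as follows. Every $d$-set is a hyperedge with probability $\beta_d$. Entries on the first $m'$ items are sampled with probability $p$ and have uniform signs. The other entries have the law that is common to all members of $\mathcal F$.

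Under $\mathbb P_R$, the variable $\imath=\log(d\mathbb P_R/d\mathbb Q)$ has mean
$$n(J_h+m'pC_\theta)\le(1-\epsilon+o(1))n\log K$$
and variance $O(nL)=O(n\log K)$. Put $y=(1-\epsilon/2)n\log K$. The events $\{\psi=R\}$ are disjoint, so Chebyshev's inequality gives
$$\frac1{|\mathcal F|}\sum_{R\in\mathcal F}\mathbb P_R(\psi=R)\le\max_{R\in\mathcal F}\mathbb P_R(\imath>y)+\frac{e^y}{|\mathcal F|}=o(1).\qquad\square$$

## E Proof of Lemmas

**Proof of Lemma 1.** Put $a=\frac12((1-\theta)^t+\theta^t)$, $b=\frac12((1-\theta)^t-\theta^t)$ and
$$\varphi(z)=(a+bz)^{1+\rho}+(a-bz)^{1+\rho},\qquad|z|\le1.$$
Since $\binom{1+\rho}{2j}\ge0$ for all $j$, the function $\varphi$ is a power series in $z^2$ with nonnegative coefficients. Also $\varphi(0)=1-G_\rho$ and $\varphi(1)=1$. Therefore
$$1-\varphi(z)\ge G_\rho(1-z^2)\ge0.\tag{11}$$

For a set $T\subseteq[m]$ of sampled items and $y\in\{\pm1\}^T$, define
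$$g_k=\prod_{j\in T}(a+by_jv_k(j)),\qquad S=\sum_kg_k,\qquad\pi_k=g_k/S,$$
omitting those $y$ with $S=0$. Since $\sum_yg_k^{1+\rho}=1$,
$$f(T):=\sum_yS^{1+\rho}-r=\sum_yS^{1+\rho}\Big(1-\sum_k\pi_k^{1+\rho}\Big)\ge0.$$
Let $\Phi(q)=\mathbb Ef(T)$, where $T$ contains each item independently with probability $q$. Then $Z=r+\Phi(p)$ and $\Phi(0)=r^{1+\rho}-r$.

For $j\notin T$, put $z_j=\sum_k\pi_kv_k(j)$. Summing over the two values of $y_j$ gives
$$f(T)-f(T\cup\{j\})=\sum_yS^{1+\rho}(1-\varphi(z_j))\ge0.$$
So $f$ and $\Phi$ are nonincreasing. Counting disagreements pair by pair,
$$\sum_{j\notin T}(1-z_j^2)=2\sum_{k\ne l}\pi_k\pi_l\,|\{j\notin T:v_k(j)\ne v_l(j)\}|\ge2(d_0-|T|)_+\Big(1-\sum_k\pi_k^2\Big).$$
Combining this with (11) and $\pi_k^2\le\pi_k^{1+\rho}$ yields
$$\sum_{j\notin T}\big(f(T)-f(T\cup\{j\})\big)\ge2G_\rho(d_0-|T|)f(T).$$

By the Margulis–Russo formula, the left side has mean $-(1-q)\Phi'(q)$. Both $d_0-|T|$ and $f(T)$ are nonincreasing in $T$, so they are nonnegatively correlated by Harris's inequality. Hence
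$$-\Phi'(q)\ge2G_\rho(d_0-mq)\Phi(q).$$
Integrating, and using $\Phi(p)\le\Phi(q)$, proves the bound. Differentiating $G_\rho$ at $\rho=0$ gives $C_\theta$. □

**Proof of Lemma 2.** Choose constants $0<\rho<\min\{\epsilon,1\}$ and $\xi>0$ so small that
$$\big(2(1-2\xi)\gamma-\xi\big)G_\rho\ge\frac{2\gamma\rho C_\theta}{1+\epsilon},$$
and let $t=1/(1+\rho)$. Consider $r\le K$ vectors on any subset of the items, with distances at least $(1-2\xi)\gamma m$. Lemma 1 with $q=\min\{p,\xi\}$ gives
$$Z/r\le2e^{\rho J_h/(1+\epsilon)}.\tag{12}$$
Here we use (4c) if $q=p$, and $m=\omega(\log K)$ if $q=\xi$.

Since $1-t=t\rho$, we have $(rQ)^{1-t}\le(\sum_{l\in\mathcal B}P_l^t)^\rho$. The first average in the lemma is thus at most $Z/r$. The first bound follows because $\rho/(1+\epsilon)<1-t$.

For the second bound, split the items into sets $T_1$ and $T_2$ with two properties:

- Each of the families $(v_k)_{k\in\mathcal B}$ and $(\hat v_l)_{l\in\mathcal B}$ has distances at least $(1-2\xi)\gamma m$ on $T_1$.
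- Every pair with $\|v_k-\hat v_l\|_0\ge\gamma m/2$ differs on at least $\xi\gamma m/4$ items of $T_2$.

Such a split exists, since placing each item in $T_2$ with probability $\xi$ fails with probability at most $3K^2e^{-\Omega(m)}<1$.

Bound $(F_k/P_k)^{1-t}$ by $\big(\sum_l(\hat P_l/P_k)^t\big)^\rho$, where $l$ runs over the indices occurring in $F_k$. Now average over the coordinates in $T_2$, using Jensen's inequality. Each differing coordinate multiplies the mean of the $l$-th summand by
$$1-p\big(1-\theta^t(1-\theta)^{1-t}-\theta^{1-t}(1-\theta)^t\big)=1-\Omega(p).$$
With all laws now restricted to $T_1$, the second average is therefore at most
$$\frac{e^{-\Omega(\mu)}}r\sum_u\Big(\sum_{k\in\mathcal B}P_k^t\Big)\Big(\sum_{l\in\mathcal B}\hat P_l^t\Big)^\rho\le e^{-\Omega(\mu)}\frac{Z^t\hat Z^{1-t}}r\le2e^{\rho J_h/(1+\epsilon)-\Omega(\mu)}.$$
Here $Z$ and $\hat Z$ are the sums in Lemma 1 for the two families, and we used Hölder's inequality and (12). The bound follows since $\rho/(1+\epsilon)<1-t$ and $J_h+\mu=\Theta(L)$. □

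**Proof of Lemma 3.** (i) The mean of the sum is
$$\sum_d\frac{D_d}d\sum_{i\in\mathcal C_k}\Big[N_d-\binom{f_is-1}{d-1}\Big]\ge J_h\sum_{i\in\mathcal C_k}(1-f_i).$$
Fix $\xi>0$. Put $y=3/\xi$, and choose a constant $\zeta>0$ with $\zeta Ay^2e^{Ay}\le1$. Call a block *large* if its size exceeds $\zeta s$, and *small* otherwise. The centered sum equals $X_1-X_2$, where $X_1$ runs over sets not inside a large block and $X_2$ runs over sets inside small blocks.

There are at most $(1+1/\zeta)^s$ choices of the large blocks. For each choice, (3) with a small constant argument gives $\mathbb P(X_1\le-\xi sL)\le e^{-\Omega(sL)}$.

There are at most $s^s\le e^{sL}$ partitions. For each of them, $X_2$ involves at most $\zeta sN_d$ sets of size $d$. So (3) gives $\mathbb P(X_2\ge\xi sL)\le e^{sL-3sL}$.

Since $s+\log K=o(sL)$, a union bound shows that with high probability all the centered sums are at least $-2\xi sL$. Letting $\xi\to0$ slowly proves (i).

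(ii) By (2) and Markov's inequality, the sum exceeds $-2pI_\theta|S|\,\|v-v_k\|_0+4H$ with probability at most $e^{-2H}$. There are at most $K2^{s+m}\le e^H$ choices of $(k,S,v)$.

(iii) By Lemma 2, the average of $\mathbb Ee^{(1-t)\chi_i}$ over the $rs$ users is at most $5$. Independence and the AM–GM inequality give $\mathbb Ee^{(1-t)\sum_i\chi_i}\le5^{rs}$. There are at most $(K2^m)^r$ choices of $\mathcal B$ and its vectors. So $\sum_i\chi_i=O(rH)$ for all of them, except with probability $e^{-rH}$. Summing over $r$ completes the proof. □

**Proof of Lemma 4.** Put $B_j=\langle P^{(j)},P'^{(j)}\rangle$, $Y_j=\log(P'^{(j)}/P^{(j)})$ and $Y=\sum_jY_j$. Under the tilted law $\widetilde P=e^E\sqrt{PP'}$, the $Y_j$ are finite, independent and symmetric. Thus
$$1+\tfrac18\widetilde{\mathbb E}Y_j^2\le\widetilde{\mathbb E}\cosh(Y_j/2)=\widetilde{\mathbb E}e^{-Y_j/2}\le1/B_j.$$
Since $1/B_j-1\le b_0^{-1}\log(1/B_j)$, we get $\widetilde{\mathbb E}Y^2\le8E/b_0$. Put $z=4\sqrt{E/b_0}$. Symmetry and Chebyshev's inequality give $\widetilde P(0\le Y\le z)\ge1/4$. On this event $P=e^{-E-Y/2}\widetilde P\ge e^{-E-z/2}\widetilde P$, which proves the lemma. □

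**Proof of (1).** Pinsker's inequality gives
$$2C_\theta\ge(1-2\theta)^2\ge1-\sqrt{1-(1-2\theta)^2}=I_\theta.$$
For the other inequality, let $\phi(y)=\log\big(\alpha_d^y\beta_d^{1-y}+(1-\alpha_d)^y(1-\beta_d)^{1-y}\big)$. Then $\phi(0)=\phi(1)=0$, $D_d=\phi'(1)$ and $I_d=-2\phi(1/2)$. Integration by parts gives
$$D_d-2I_d=\int_0^1\big(y-2\min\{y,1-y\}\big)\phi''(y)\,dy.$$
The first factor has integral zero and changes sign once, from negative to positive. The factor $\phi''(y)$ is a nonnegative multiple of $q_y(1-q_y)$, where the tilted edge probability $q_y$ increases from $\beta_d$ to $\alpha_d\le1/2$. So $\phi''$ is nondecreasing, and the integral is nonnegative. □
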